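# Phantom Costs: Which Safe Policy Does Incremental Safety Improvement Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

SafeMPO approaches the feasible set of a constrained Markov decision process by placing a logarithmic barrier on the safety gained in each update. We ask which policy it selects when the critics are re-evaluated after every update, and study this question in finite problems with a zero cost target. Above an explicit and sharp barrier weight, the true cost decreases at every step and converges geometrically, for every trust-region radius. The reward behaves differently. Every convergent run ends at a safe policy that is optimal for the reward minus a *phantom cost*, a permanent charge for mistakes that the agent no longer makes. On a three-state problem, this loses the entire reward from every fully supported initial policy. No other concave barrier avoids the failure, since each one either selects a worthless policy or cycles on some instance. We remove the bias by shrinking the threshold of the safety likelihood geometrically. The last iterate then converges geometrically to the optimal safe value on all instances if and only if the threshold shrinks more slowly than the policy forgets its mistakes.

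## 1 Introduction

Reinforcement Learning (RL) agents are often required to avoid certain events altogether, such as collisions or falls. With nonnegative costs, this is the Constrained Markov Decision Process (CMDP)

$$\max_\pi\ \mathbb E_\pi\Big[\sum_t\gamma^t r_t\Big]\quad\text{s.t.}\quad \mathbb E_\pi\Big[\sum_t\gamma^t c_t\Big]=0. \tag{1}$$

Consider a robot that can stay home or earn a reward by crossing a ledge. A trained robot crosses without risk, while an untrained one sometimes falls. A method that reduces cost greedily teaches the robot to stay home. SafeMPO (Mattick et al., 2026) is designed against this kind of outcome. It asks only that each policy be somewhat safer than the last, by adding $\kappa\log x$ to the reward objective, where $x$ is the safety gain predicted by the cost critic.

The convergence proof for SafeMPO uses the same safety likelihood in every iteration, whereas the algorithm recomputes it from the critic of the current policy. That paper also states that the final optimum is independent of $\kappa$. We therefore ask: *when the critics follow the policy, where does the iteration end?*

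The answer follows from the multiplier on the cost critic, which equals $\kappa/x$. Any harm done in one state is at most proportional to the average gain $x$, so a large $\kappa$ yields true cost descent without small steps. However, when the robot falls with probability $p$, the available gain is of order $p$ and the multiplier is at least of order $\kappa/p$. The penalty for crossing, multiplier times risk, **does not vanish with the risk**. The robot learns to cross perfectly and still stays home.

We find the exact barrier strength required for descent (Theorem 1) and a global rate (Theorem 2). We then identify the limits (Theorem 3), show that changing the barrier cannot correct them (Theorem 4), and give a correction with a sharp condition on its schedule (Theorem 5).

## 2 Related Work

Constrained Policy Optimization (CPO) (Achiam et al., 2017) controls the true cost up to an additive error proportional to the square root of the trust-region radius. BAR-CPO (Wang & Ni, 2026) adds a moving cost threshold and retains this error, so its bound certifies recovery only while the predicted gain exceeds the error. Cone-Constrained Policy Optimization (Hao et al., 2026) obtains descent under a step-size bound and reaches approximately stationary points. Statewise constraints (Chow et al., 2018; Yang et al., 2023) avoid the error by imposing one constraint per state. Theorem 1 uses one averaged constraint and has neither an additive error nor a step-size bound.

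The closest result is for SB-TRPO (Wagner et al., 2025), which demands a fixed fraction of the best cost reduction in the trust region. Its idealized update decreases cost and converges to the optimum of Eq. 1. That update optimizes the *true* return under a constraint on the *true* cost, and the theorem gives no rate. The guarantee for its gradient-based version is local. Theorem 5 obtains global optimality at a geometric rate from the current critics alone, at the price of cost increases with an arbitrarily small sum. Our ledge is essentially the example that Wagner et al. use against CPO's cost-only recovery. We show that it also defeats an update that optimizes reward at every step.

Last-iterate primal-dual theory (Ding et al., 2023) uses a strictly feasible policy, which Eq. 1 does not have. See Lu et al. (2026) for recent developments. Tolerances are familiar from lexicographic RL (Gábor et al., 1998; Skalse et al., 2022), and a decaying budget from CVPO (Liu et al., 2022). We borrow this idea and determine which geometric schedules work. It is also classical that on-policy critics charge for exploration, as in cliff walking (Sutton & Barto, 2018). There the charge disappears with the exploration, while here it persists.

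Our proofs use the performance difference identity of Kakade & Langford (2002), a coupling as in Schulman et al. (2015), and the KL potential of policy mirror descent (Agarwal et al., 2021; Xiao, 2022).

## 3 SafeMPO with Re-evaluated Critics

States and actions are finite, $\gamma\in(0,1)$, rewards lie in $[0,1]$, and costs are nonnegative. Put $M=1/(1-\gamma)$. We write $V^\pi,Q^\pi$ for the state and action values of the reward, and $U^\pi,C^\pi$ for those of the cost. The minimal cost values are $U^*,C^*$. Fix a fully supported state distribution $\mu$. The *true cost* is $J(\pi)=\mathbb E_\mu U^\pi$, with minimum $J^*$. Brackets $\langle\cdot,\cdot\rangle$ denote sums over actions at a given state.

An action is *safe* if its gap $\Delta(s,a)=C^*(s,a)-U^*(s)$ is zero. A policy is safe if it uses only safe actions. We assume that some action is unsafe. A state is *viable* if $U^*(s)=0$, and for such a state $V^\star(s)$ denotes the optimal value of Eq. 1.

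### 3.1 E-Step and M-Step

For a threshold $B\ge0$, the safety log-likelihood and the predicted safety gain are

$$G=-\max(C^\pi-B,0),\qquad x(q)=\mathbb E_\mu\langle q-\pi,G\rangle .$$

**Definition 1** (Barrier). *A barrier is a concave, continuously differentiable $\phi:(0,\infty)\to\mathbb R$ with $\phi'>0$ and $\phi'(0+)=\infty$. Its strength is $k(\phi)=\inf_{x>0}x\phi'(x)$.*

SafeMPO uses $\phi(x)=\kappa\log(x/\kappa)$, which has strength $\kappa$. Every other barrier also fits the framework of Mattick et al.: take their safety order preserving function to be $K=\kappa e^{\phi(x)/\kappa}$ for $x>0$ and $K=x$ otherwise.

Given a radius $\varepsilon\in(0,\infty]$ and $\alpha\in(0,1)$, one iteration is

$$q\in\arg\max\big\{\mathbb E_\mu\langle q,Q^\pi\rangle+\phi(x(q))\ :\ x(q)>0,\ \ \mathbb E_\mu KL(q\|\pi)\le\varepsilon\big\}, \tag{2a}$$

$$\pi^+=(1-\alpha)\pi+\alpha q. \tag{2b}$$

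Eq. 2b minimizes $KL(q\|\cdot)+\frac{1-\alpha}{\alpha}KL(\pi\|\cdot)$, so it is the tabular M-step with its multiplier held fixed. The initial policy is always fully supported, and hence so is every iterate.

If $G(s,\cdot)$ is constant at every state, we call the step *degenerate*. As in SafeMPO, the barrier is then dropped and an ordinary MPO step (Abdolmaleki et al., 2018) is taken. We set $x=\lambda=0$ in this case. Otherwise we set $x=x(q)$ and $\lambda=\phi'(x)$. In both cases the *score* is $F=Q^\pi+\lambda G$.

**Lemma 1.** *The E-step has a solution. For each solution there is $\nu\ge0$ such that one of the following holds:*

1. *$\nu>0$, the KL constraint is tight, and $q\propto\pi\exp(F/\nu)$ at every state.*
2. *$\nu=0$ and $q$ is greedy for $F$.*

*Conversely, a feasible $q$ that is the unique greedy policy for its own score is the unique solution. For the logarithmic barrier, $\nu\le(M+\kappa)/\varepsilon$.*

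All proofs are in the appendices. They hold for any choice among tied solutions.

### 3.2 Guaranteed Improvement of the True Cost

A positive predicted gain need not be a real gain. The update can raise the cost in states that $\mu$ weights lightly but the new policy visits often. The strength required to rule this out is

$$\kappa_\alpha=\frac{\gamma}{(1-\gamma)(1-\gamma+\alpha\gamma)} .$$

**Theorem 1.** *Fix $\gamma,\alpha,\varepsilon$ and a barrier $\phi$, and let $B=0$. Then $J(\pi^+)\le J(\pi)$ holds for all CMDPs, all $\mu$ and all $\pi$ if and only if $k(\phi)\ge\kappa_\alpha$. In that case*

$$J(\pi)-J(\pi^+)\ \ge\ \alpha\Big(1-\frac{\kappa_\alpha}{k(\phi)}\Big)x .$$

The threshold does not depend on the radius, the number of states, or the scale of the costs. The theorem also singles out the logarithm: among all barriers that guarantee descent, $\kappa_\alpha\log x$ has the smallest slope at every point.

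For the rate, fix a deterministic safe policy $\pi^*$ and let $d^*$ be its normalized discounted occupancy measure from $\mu$. Define

$$\vartheta=\max_s\frac{d^*(s)}{\mu(s)},\qquad \Phi_n=\mathbb E_{d^*}KL(\pi^*\|\pi_n),\qquad \ell=\log\frac1{1-\alpha}.$$

**Theorem 2.** *For the logarithmic barrier with $\kappa>\kappa_\alpha$ and $B=0$,*

$$J(\pi_n)-J^*\le\big(J(\pi_0)-J^*\big)\exp\Big(-\sigma\,\frac{n-\Phi_0/(\alpha\varepsilon)}{1+\ell/(\alpha\varepsilon)}\Big),\qquad \sigma=\frac{\alpha(\kappa-\kappa_\alpha)}{3\vartheta M(M+\kappa)} .$$

### 3.3 The Phantom Cost

Define the *residual risk* of a policy and its normalized profile by

$$u^\pi=\langle\pi,\Delta\rangle,\qquad h^\pi=u^\pi/\,\mathbb E_\mu u^\pi .$$

**Definition 2** (Phantom cost). *A phantom cost is a function $h\ge0$ on states with $\mathbb E_\mu h=1$ that is positive exactly at the states having an unsafe action.*

**Theorem 3.** *Use the logarithmic barrier with any $\kappa>0$, and let $B=0$.*

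1. *If $\pi_n$ converges, then $h^{\pi_n}$ converges to a phantom cost $h$. The limit policy is safe, and it is optimal among safe policies, from every state, for the reward*
$$r(s,a)-\kappa\,h(s).$$
2. *Conversely, let $h$ be any phantom cost for which $r-\kappa h$ has a unique optimal safe policy. Then the iteration converges to that policy from a nonempty open set of initial policies.*

The residual risk disappears, but its profile remains in the objective, with a total weight fixed at $\kappa$. Reducing the initial risk or rescaling the costs does not reduce this weight. If only one state $s$ has an unsafe action, every visit to $s$ is charged $\kappa/\mu(s)$. Thus a hazard is charged more heavily when it is sampled less often.

**Example 1** (Ledge). At state $0$, *stay* ends the episode, and *cross* earns reward $1$ and leads to state $1$. At state $1$, both *walk* and *fall* end the episode, and *fall* costs $b>0$. All other rewards and costs are zero, including at the absorbing terminal state. Crossing and walking is safe, so $V^\star(0)=1$. Under $r-\kappa h$, crossing is worth only $1-\gamma\kappa/\mu(1)$.

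One might hope that another barrier removes the bias. None does so on all instances.

**Theorem 4.** *Fix $\gamma,\alpha,\varepsilon$ and a barrier $\phi$, and let $B=0$.*

1. *On the ledge with $\gamma\mu(0)+\mu(1)<\gamma k(\phi)$, we have $V^{\pi_n}(0)\to0$ from every initial policy.*
2. *There is $k_0=k_0(\gamma,\alpha,\varepsilon)>0$ such that, if $k(\phi)<k_0$, some three-state instance with all states viable has an attracting two-cycle of policies with positive cost.*

*Hence no barrier solves Eq. 1 on all instances.*

The last sentence follows by using part 1 when $k(\phi)>0$ and part 2 when $k(\phi)=0$. If $\gamma k(\phi)\ge1$, part 1 applies to every $\mu$. This includes SafeMPO's default $\kappa=10$ whenever $\gamma\ge0.1$, even for initial policies arbitrarily close to the optimum.

### 3.4 Removing the Phantom Cost

The likelihood $G$ ignores risk below $B$. We use this to hide the residual risk while sending $B$ to zero.

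---

**Algorithm 1** SafeMPO with a shrinking threshold

**Require:** $\pi_0>0$, $\ \kappa>\kappa_\alpha$, $\ B_0>0$, $\ \beta\in(0,1)$

For $n=0,1,2,\dots$

1. Evaluate $Q^{\pi_n}$ and $C^{\pi_n}$.
2. Solve Eq. 2a for $q_n$, using the logarithmic barrier and $B_n=B_0\beta^n$.
3. Set $\pi_{n+1}=(1-\alpha)\pi_n+\alpha q_n$.

---

**Theorem 5.** *For every $\varepsilon$, Algorithm 1 has the following properties.*

1. *For every $\beta$, we have $J(\pi_{n+1})\le J(\pi_n)+\alpha MB_n$ and $J(\pi_n)-J^*=\Theta((1-\alpha)^n)$.*
2. *If $\beta>1-\alpha$, then $V^{\pi_n}(s)\to V^\star(s)$ geometrically at every viable state.*
3. *If $\beta\le1-\alpha$, there is a ledge instance on which $V^{\pi_n}(0)\to0$, although $V^\star(0)=1$.*

The cost rate is the fastest that Eq. 2b permits, because $\pi_n\ge(1-\alpha)^n\pi_0$. All cost increases together amount to at most $\alpha MB_0/(1-\beta)$, and $B_0$ can be arbitrarily small. Valid parameters can be chosen from $\gamma$ and $\alpha$ alone. No knowledge of the gaps and no uniqueness of the optimum is needed. The constants in part 1 and the rate in part 2 depend on the instance.

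**Remark 1.** *The state weights may change during training. Suppose step $n$ uses a fully supported $\mu_n\le\omega\rho$, for a fixed distribution $\rho$ and a constant $\omega$. Then parts 1 and 2 of Theorem 5 hold for $J=\mathbb E_\rho U^\pi$ whenever $\kappa>\omega(\kappa_\alpha+M)$. When $\gamma k(\phi)\ge1$, the failure on the ledge holds for arbitrary fully supported $\mu_n$. It also holds for an M-step with a hard KL constraint.*

## 4 A Worked Example

Take the ledge with $b=1$, $\gamma=0.8$, $\alpha=1/2$ and uniform $\mu$. Then $\kappa_\alpha=20/3$. Table 1 lists proved limits, valid for every radius. The cost tends to zero in every row.

Table 1: Limiting reward from state $0$. The optimal safe reward is $1$.

| $\kappa$ | Threshold $B_n$ | Initial policy | Reward | Source |
|---|---|---|---|---|
| $0.4$ | $0$ | an open set | $1$ | Theorem 3 |
| $10$ | $0$ | any | $0$ | Theorem 4 |
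| $10$ | $0.2\cdot0.50^n$ | uniform | $0$ | Lemma 3, $\eta=1/2$ |
| $10$ | $0.2\cdot0.51^n$ | any | $1$ | Theorem 5 |

The first two rows show that the limit depends on $\kappa$ once the critics are re-evaluated. The last two lie on opposite sides of the condition $\beta>1-\alpha$.

## 5 Discussion

Our results concern exact critics and tabular policies. In this setting Eq. 1 can also be solved by dynamic programming. The purpose of the analysis is to understand an update that is used when this is impossible, and the failures show that its bias arises without any estimation error. We ran no experiments. Part 1 of Theorem 3 assumes that the policies converge, while the other theorems need no such assumption.

For a positive budget exceeding $J^*$, Theorems 1 and 2 show that running with $B=0$ reaches the feasible set in finitely many steps and never leaves it. We do not claim that the remaining budget is spent optimally.

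Holding $B$ at a positive budget need not even give feasibility. Suppose a forced first action costs $B$, and a second, final action can earn reward $1$ at a further cost $B$, or nothing at no cost. Then $G$ never depends on the action. Every step is an MPO step, and the cost from the first state tends to $(1+\gamma)B$.

## 6 Conclusions and Future Work

A barrier on safety improvement gives descent of the true cost at any step size, provided its strength reaches $\kappa_\alpha$. The same mechanism turns vanishing risk into a permanent penalty, which no choice of barrier corrects on all instances. A threshold that decays more slowly than the residual risk restores optimality. Natural next steps are to choose the threshold from the statistical error of the critic, and to identify the phantom cost for Gaussian policies.

## A Proofs

For one step, define the state functions

$$A=\langle q-\pi,Q^\pi\rangle,\qquad \delta=\langle q-\pi,G\rangle,\qquad w=A+\lambda\delta=\langle q-\pi,F\rangle .$$

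Then $|A|\le M$ and $\mathbb E_\mu\delta=x$. We write $P_\pi$ for the transition matrix of $\pi$.

*Proof of Lemma 1.* In a nondegenerate step, a small move towards larger $G$ gives a feasible $q'$. Extend $\phi$ to $0$ by its limit, which may be $-\infty$. The objective is then upper semicontinuous on the compact set where $x\ge0$ and the KL constraint holds, so it has a maximizer. This maximizer has $x>0$. Otherwise either its value is $-\infty$, or moving towards $q'$ increases the objective with infinite slope.

By first-order optimality, $q$ maximizes $\mathbb E_\mu\langle q,F\rangle$ over the KL ball. This also holds in a degenerate step. For $\varepsilon=\infty$, take $\nu=0$. Otherwise $\pi$ satisfies the KL constraint strictly, so there is a multiplier $\nu\ge0$ with complementary slackness. Since $\mu$ is fully supported, $q$ maximizes $\langle q,F\rangle-\nu KL(q\|\pi)$ at each state. This gives the two stated forms. Comparing $q$ with $\pi$ also gives

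$$w(s)\ge\nu\,KL(q\|\pi)(s)\ge0 . \tag{3}$$

For the logarithmic barrier $\lambda x\le\kappa$, so

$$\mathbb E_\mu w\le M+\kappa . \tag{4}$$

If $\nu>0$, averaging Eq. 3 yields $\nu\varepsilon\le M+\kappa$.

For the converse, concavity bounds the objective gain of any other feasible $q'$ by $\mathbb E_\mu\langle q'-q,F\rangle$, which is negative. ∎

**Lemma 2.** *Let $k=k(\phi)>0$ and $B\ge0$. At every state,*

$$\delta\ge-\frac{Mx}{k},\qquad U^\pi-U^{\pi^+}\ge\alpha\Big(\delta-\frac{\kappa_\alpha x}{k}-MB\Big).$$

*Proof.* Let $R=(I-\gamma P_{\pi^+})^{-1}$. This matrix is nonnegative, has row sums $M$, and satisfies $R=I+\gamma P_{\pi^+}R$. Since $C^\pi=-G+\min(C^\pi,B)$, the performance difference identity gives

$$V^{\pi^+}-V^\pi=\alpha RA,\qquad U^\pi-U^{\pi^+}=\alpha R\langle\pi-q,C^\pi\rangle\ge\alpha R\delta-\alpha MB .$$

In a degenerate step $\delta=0$, and we are done. Otherwise Eq. 3 gives $\delta\ge-A/\lambda$, and $1/\lambda\le x/k$. This proves the first claim and shows that

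$$\alpha R\delta=\alpha\delta+\alpha\gamma P_{\pi^+}R\delta\ \ge\ \alpha\delta-\frac\gamma\lambda P_{\pi^+}\big(V^{\pi^+}-V^\pi\big).$$

Execute $\pi^+$ by independently choosing $q$ with probability $\alpha$ at each time. Couple it with $\pi$ until the first time $T\ge0$ at which $q$ is chosen. Then

$$V^{\pi^+}-V^\pi\le M\,\mathbb E\gamma^T=\frac{M\alpha}{1-\gamma+\alpha\gamma}=\frac{\alpha\kappa_\alpha}{\gamma}.$$

Substitution proves the second claim. ∎

*Proof of Theorem 1.* Sufficiency follows by averaging Lemma 2 over $\mu$.

For necessity, choose $x_0$ with $x_0\phi'(x_0)<\kappa_\alpha$, and then $b$ with $x_0/\kappa_\alpha<b<1/\phi'(x_0)$. For small $p>0$, take $\mu=(1-2p,p,p)$ on the following states.

- State $0$ has two actions with reward $0$, both leading to state $1$. Their costs are $0$ and $x_0/p$.
- At state $1$, *wait* stays there with reward and cost $0$. The action *go* leads to state $2$ with reward $1$ and cost $b$.
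- State $2$ is absorbing, with reward $1$ and cost $b$.

Let $\pi$ play the costly action at state $0$ with probability $p$, and *go* with probability $p$. Let $q$ play the free action and *go*. As $p\to0$, we have $\mathbb E_\mu KL(q\|\pi)\to0$ and $x(q)=x_0+O(p)$. Hence $\lambda b<1$ for small $p$.

The score prefers the free action at state $0$. At state $1$ it equals $(1-\lambda b)Q^\pi$, which prefers *go*. By Lemma 1, $q$ is the E-step.

A policy that plays *go* with probability $z$ has cost $bMz/(1-\gamma+\gamma z)$ from state $1$. Therefore

$$J(\pi^+)-J(\pi)\ \longrightarrow\ -\alpha x_0+\frac{\gamma bM\alpha}{1-\gamma+\gamma\alpha}=\alpha(b\kappa_\alpha-x_0)>0. \qquad∎$$

**Lemma 3.** *On the ledge, write $z_n=\pi_n(\mathrm{cross})$ and $p_n=\pi_n(\mathrm{fall})$. Suppose that, for some $\eta\in[0,1)$,*

$$B_n\le\eta\gamma bp_n\ \text{ for all }n,\qquad \gamma\mu(0)+\mu(1)<(1-\eta)\gamma k(\phi).$$

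*Then $z_n\to0$ and $p_n\to0$.*

*Proof.* The cost critic equals $\gamma bp_n$ at *cross*, $b$ at *fall*, and $0$ elsewhere. So every step is nondegenerate, and

$$x_n\le\mathbb E_\mu\langle\pi_n,C^{\pi_n}\rangle\le bp_n\big(\gamma\mu(0)+\mu(1)\big).$$

Since $\lambda_n\ge k(\phi)/x_n$, the score of *cross* is at most $1-\lambda_n(1-\eta)\gamma bp_n<0$. The score of *fall* is also negative, while *stay* and *walk* have score $0$.

By Lemma 1, $z_n$ and $p_n$ are nonincreasing. They converge, so $q_n-\pi_n\to0$. Let $a$ be the preferred action at either state. Then $\pi_n(a)\ge\pi_0(a)$ and

$$KL(q_n\|\pi_n)\le\log\frac{q_n(a)}{\pi_n(a)}\to0 .$$

The KL constraint is eventually slack. From then on $q_n$ is greedy, and each step multiplies $z_n$ and $p_n$ by $1-\alpha$. ∎

*Proof of Theorem 4.* Part 1 is Lemma 3 with $\eta=0$, because $V^{\pi_n}(0)=z_n$.

For part 2, put

$$p_-=\frac{1-\alpha}{2-\alpha},\qquad p_+=\frac1{2-\alpha},\qquad d=\gamma(p_+-p_-).$$

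Choose $\mu_0\in(0,1/2)$ with $2\mu_0\log(1/p_-)<\varepsilon$, and set $k_0=\mu_0p_+d$. If $k(\phi)<k_0$, pick $x_0$ with $x_0\phi'(x_0)<k_0$. For small $\eta\in(0,d/2)$, define

$$b=\frac{x_0}{\mu_0p_+(d-2\eta)},\qquad \lambda_-=\phi'(x_0),\qquad \lambda_+=\phi'(2b\mu_0p_+\eta),$$

and choose $v$ with

$$\lambda_-b<v<\lambda_-b\,\frac{d-\eta}{d-2\eta}.$$

As $\eta\to0$, both bounds on $v$ tend to $x_0\phi'(x_0)/k_0<1$, while $\lambda_+b\to\infty$. Fix $\eta$ so small that $v<1$ and $\lambda_+b>2v$.

Take $\mu(0)=\mu_0$ and $\mu(1)=\mu_0\eta$. Put the remaining mass on a terminal state with zero reward and cost. The actions are as follows.

| State | Action | Reward | Cost | Next state |
|---|---|---|---|---|
| $0$ | enter | $0$ | $0$ | $1$ |
| $0$ | leave | $v(\gamma p_+-2\eta)$ | $b(\gamma p_+-\eta)$ | terminal |
| $1$ | risk | $v$ | $b$ | terminal |
| $1$ | stop | $0$ | $0$ | terminal |

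All states are viable. Let $\pi_\pm$ play each of *enter* and *risk* with probability $p_\pm$.

At $\pi_-$, the candidate $q=(\text{enter},\text{risk})$ has $x=b\mu_0p_+(d-2\eta)=x_0$. Its score satisfies

$$F(\text{enter})-F(\text{leave})=\lambda_-b(d-\eta)-v(d-2\eta)>0,\qquad F(\text{risk})-F(\text{stop})=v-\lambda_-b>0 .$$

At $\pi_+$, the candidate $q=(\text{leave},\text{stop})$ has $x=2b\mu_0p_+\eta$. The same two differences are now $\eta(2v-\lambda_+b)<0$ and $v-\lambda_+b<0$.

Both candidates have average divergence $\mu_0(1+\eta)\log(1/p_-)<\varepsilon$. By Lemma 1 they are the E-steps. Since $(1-\alpha)p_-+\alpha=p_+$ and $(1-\alpha)p_+=p_-$, the iteration alternates between $\pi_-$ and $\pi_+$, both of which have positive cost.

All the inequalities are strict, so the same E-steps occur near $\pi_\pm$. Near $\pi_-$, two iterations therefore multiply $\pi-\pi_-$ by $(1-\alpha)^2$, and the cycle is attracting. ∎

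## B Convergence

This appendix uses the logarithmic barrier. When $B=0$, no step is degenerate. Otherwise $U^\pi$ would satisfy the Bellman optimality equation and every action would be safe.

*Proof of Theorem 2.* Let $g_n=J(\pi_n)-J^*$, which is nonincreasing by Theorem 1. Call step $n$ *fast* if

$$x_n>\frac{\kappa g_n}{3\vartheta M(M+\kappa)} ,$$

and *slow* otherwise. A fast step has $g_{n+1}\le(1-\sigma)g_n$ by Theorem 1. It also has $\Phi_{n+1}\le\Phi_n+\ell$, because $\pi_{n+1}\ge(1-\alpha)\pi_n$.

A slow step has $\lambda_ng_n/M\ge3\vartheta(M+\kappa)$. The performance difference identity gives $\mathbb E_{d^*}\langle\pi_n-\pi^*,C^{\pi_n}\rangle=g_n/M$. Using Eqs. 3 and 4 and $\vartheta\ge1$,

$$\begin{aligned}\mathbb E_{d^*}\langle\pi^*-q_n,F_n\rangle&=\mathbb E_{d^*}\langle\pi^*-\pi_n,F_n\rangle-\mathbb E_{d^*}w_n\\&\ge\frac{\lambda_ng_n}{M}-M-\vartheta(M+\kappa)\ \ge\ M+\kappa .\end{aligned}$$

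Thus $q_n$ is not greedy, so $\nu_n>0$. The exponential form of $q_n$ gives

$$\nu_n\log(q_n/\pi_n)=F_n-\langle q_n,F_n\rangle+\nu_nKL(q_n\|\pi_n).$$

By concavity of the logarithm and Lemma 1,

$$\Phi_n-\Phi_{n+1}\ge\alpha\,\mathbb E_{d^*}\langle\pi^*,\log(q_n/\pi_n)\rangle\ge\frac{\alpha(M+\kappa)}{\nu_n}\ge\alpha\varepsilon .$$

For $\varepsilon=\infty$ there are no slow steps, since $\nu_n=0$. Otherwise let $f$ count the fast steps among the first $n$. Nonnegativity of $\Phi_n$ gives $(n-f)\alpha\varepsilon\le\Phi_0+f\ell$. Solve for $f$ and use $g_n\le g_0e^{-\sigma f}$. ∎

**Lemma 4.** *Fix a state $s$ and a nonempty proper subset $D$ of its actions. Let*

$$y_n=1-\pi_n(D|s),\qquad m_n=\min_{a\in D,\ a'\notin D}\big(F_n(s,a)-F_n(s,a')\big).$$

*If $\liminf m_n>0$, then $y_n\to0$ geometrically. Moreover, for large $n$ and $a'\notin D$,*

$$q_n(a'|s)\le2\theta_n\pi_n(a'|s),\qquad \theta_n=\exp\big(-m_n\varepsilon/(M+\kappa)\big).$$

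*Proof.* Choose $N$ and $\theta<1$ with $\theta_n\le\theta$ for $n\ge N$. In both cases of Lemma 1,

$$q_n(a'|s)\le\frac{\theta_n\pi_n(a'|s)}{1-y_n},\qquad 1-q_n(D|s)\le\frac{\theta y_n}{1-y_n+\theta y_n}\le y_n .$$

So $y_n\le y_N<1$ for $n\ge N$, and

$$\frac{y_{n+1}}{y_n}\le1-\alpha+\frac{\alpha\theta}{1-y_N+\theta y_N}<1 .$$

Eventually $y_n\le1/2$, which gives the last claim. ∎

**Lemma 5.** *Let $B_n=B_0\beta^n$ with $B_0\ge0$ and $\beta\in(0,1)$. Suppose that $U^{\pi_n}$ converges and $x_n\to0$. Then $U^{\pi_n}\to U^*$, and for every unsafe pair $(s,a)$:*

1. *$F_n(s,a')-F_n(s,a)\to\infty$ for every safe $a'$;*
2. *$q_n(a|s)/\pi_n(a|s)\to0$;*
3. *$\pi_n(a|s)/(1-\alpha)^n$ has a positive finite limit.*

*Proof.* Let $U_\infty,C_\infty$ be the limiting cost values, and let $D_s=\arg\min_aC_\infty(s,a)$. We have $G_n\to-C_\infty$. If $D_s$ is a proper subset, then eventually the steps are nondegenerate and $m_n\ge c_0/x_n-M$ for a constant $c_0>0$. By Lemma 4, $\pi_n(D_s|s)\to1$ geometrically at every state.

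Hence $U_\infty(s)=\min_aC_\infty(s,a)$. This is the Bellman optimality equation, so $U_\infty=U^*$ and $D_s$ is the set of safe actions. Claims 1 and 2 follow, with $\theta_n=O(x_n)$.

For every policy,

$$U^\pi-U^*=(I-\gamma P_\pi)^{-1}u^\pi . \tag{5}$$

So $U^{\pi_n}-U^*$ tends to zero geometrically. Since $C^{\pi_n}(s,a)\ge U^*(s)$,

$$x_n\le\max_s\big(U^{\pi_n}-U^*\big)(s)+B_n .$$

Thus $\sum x_n<\infty$, and the ratios in claim 2 are summable. Claim 3 follows from

$$\pi_{n+1}(a|s)=(1-\alpha)\,\pi_n(a|s)\Big(1+\frac{\alpha}{1-\alpha}\cdot\frac{q_n(a|s)}{\pi_n(a|s)}\Big). \qquad∎$$

*Proof of Theorem 3.* For a policy $\pi$ and a state function $h$, define

$$H_{\pi,h}(s,a)=\gamma\sum_{s'}P(s'|s,a)\big[(I-\gamma P_\pi)^{-1}h\big](s').$$

This is continuous in $(\pi,h)$. The action value of $\pi$ for the reward $r-\kappa h$ is $Q^\pi-\kappa H_{\pi,h}-\kappa h(s)$.

Put $t=\mathbb E_\mu u^\pi$. By Eq. 5, $C^\pi=C^*+tH_{\pi,h^\pi}$. Consequently

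$$\frac{x(q)}t=1-\frac{\mathbb E_\mu u^q}{t}+\mathbb E_\mu\langle\pi-q,H_{\pi,h^\pi}\rangle , \tag{6}$$

and for every safe action,

$$F(s,a)+\lambda U^*(s)=Q^\pi(s,a)-\kappa\,\frac t{x(q)}\,H_{\pi,h^\pi}(s,a). \tag{7}$$

*Part 1.* If $\pi_n\to\pi_\infty$, then $q_n-\pi_n=(\pi_{n+1}-\pi_n)/\alpha\to0$. Hence $x_n\to0$ and Lemma 5 applies. By its third claim, $\pi_\infty$ is safe and $h^{\pi_n}$ converges to a phantom cost $h$. By its second claim and Eq. 6, $x_n/t_n\to1$.

The right side of Eq. 7 therefore converges to $Q^{\pi_\infty}-\kappa H_{\pi_\infty,h}$. Let $D_s$ be the set of safe actions that maximize this limit. Its score margin over the other safe actions has a positive limit, and its margin over unsafe actions diverges. Lemma 4 gives $\pi_\infty(D_s|s)=1$.

So, among safe actions, $\pi_\infty$ is greedy for its own action value under $r-\kappa h$. It is therefore optimal in the MDP restricted to safe actions.

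*Part 2.* Let $\pi^h$ be the unique optimum. It is deterministic, and at each state its action is the unique safe maximizer of $Q^{\pi^h}-\kappa H_{\pi^h,h}$. Consider the open set

$$\mathcal N_\eta=\{\pi>0:\ \|\pi-\pi^h\|<\eta,\ \ \|h^\pi-h\|<\eta\}.$$

To see that it is nonempty, give each unsafe action at $s$ probability $\tau h(s)/\sum_a\Delta(s,a)$ for a small $\tau>0$. Give each nonoptimal safe action probability $\tau$, and the optimal action the rest. Then $h^\pi=h$.

Test the candidate $q=\pi^h$. Uniformly over $\mathcal N_\eta$, as $\eta\to0$, we have $\mathbb E_\mu KL(q\|\pi)\to0$ and $t\to0$. Eq. 6 gives $x(q)/t\to1$, so $\lambda\to\infty$. For small $\eta$, the unsafe actions thus have lower scores than the safe ones. By Eq. 7, $\pi^h$ is then the unique greedy policy, and by Lemma 1 it is the E-step.

The map $\pi\mapsto(1-\alpha)\pi+\alpha\pi^h$ leaves $h^\pi$ unchanged, so it preserves $\mathcal N_\eta$. By induction, $\pi_n=\pi^h+(1-\alpha)^n(\pi_0-\pi^h)$. ∎

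*Proof of Theorem 5. Part 1.* Averaging Lemma 2 gives

$$J(\pi_n)-J(\pi_{n+1})\ge\alpha(1-\kappa_\alpha/\kappa)\,x_n-\alpha MB_n . \tag{8}$$

This proves the bound on each increase. Summing it shows that $\sum x_n<\infty$. At each state, Lemma 2 also gives

$$U^{\pi_{n+1}}-U^{\pi_n}\le\alpha(M+\kappa_\alpha)x_n/\kappa+\alpha MB_n .$$

A bounded sequence with summable increases converges, so Lemma 5 applies. Its third claim and Eq. 5 give $J(\pi_n)-J^*=\Theta(e_n)$, where $e_n=(1-\alpha)^n$.

*Part 2.* Let $S_0$ be the set of viable states. If $s\in S_0$ and $a$ is safe, then $C^*(s,a)=0$. Hence all successors of $(s,a)$ lie in $S_0$, and $C^{\pi_n}(s,a)=O(e_n)$. Because $\beta>1-\alpha$, this value is eventually below $B_n$. From then on,

$$F_n(s,a)=Q^{\pi_n}(s,a)\qquad(s\in S_0,\ a\text{ safe}). \tag{9}$$

Both $\pi_n$ and $q_n$ put mass $O(e_n)$ on unsafe actions. Condition them on the safe actions at $s\in S_0$. By Lemma 1 and Eq. 9, the conditioned $q_n$ is either greedy for $Q^{\pi_n}$ or an exponential tilt of the conditioned $\pi_n$ towards larger $Q^{\pi_n}$. Its mean of $Q^{\pi_n}$ is no smaller in either case. Therefore $A_n\ge-O(e_n)$ on $S_0$.

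Now use the identity

$$V^{\pi_{n+1}}-V^{\pi_n}=\alpha A_n+\gamma P_{\pi_{n+1}}\big(V^{\pi_{n+1}}-V^{\pi_n}\big).$$

The probability of leaving $S_0$ in one step is $O(e_n)$, and all values lie in $[0,M]$. So $\zeta_n=\max_{S_0}(V^{\pi_n}-V^{\pi_{n+1}})_+$ satisfies $\zeta_n\le\gamma\zeta_n+O(e_n)$. The decreases are summable, and $V^{\pi_n}$ converges on $S_0$ to some $V_\infty$. For $s\in S_0$ and safe $a$, the value $Q^{\pi_n}(s,a)$ converges to

$$Q_\infty(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\infty(s').$$

Let $D_s$ be the set of safe maximizers of $Q_\infty(s,\cdot)$. By Eq. 9 and Lemmas 4 and 5, $\pi_n(D_s|s)\to1$ geometrically. Thus $V_\infty(s)=\max_{a\text{ safe}}Q_\infty(s,a)$ on $S_0$. This is the Bellman equation of the MDP restricted to viable states and safe actions, whose value is $V^\star$. Hence $V_\infty=V^\star$, and $D_s$ is the set of optimal safe actions.

Conditioning $\pi_n$ on $D_s$ at each viable state gives a policy that stays in $S_0$ and has value $V^\star$ there. The performance difference identity along this policy yields

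$$\max_{S_0}|V^{\pi_n}-V^\star|\le M^2\max_{s\in S_0}\big(1-\pi_n(D_s|s)\big),$$

which decays geometrically.

*Part 3.* On the ledge, choose $\mu$ with $\gamma\mu(0)+\mu(1)<\gamma\kappa/2$. Fix any $\pi_0$ and take $b\ge2B_0/(\gamma p_0)$. Since $p_n\ge(1-\alpha)^np_0$ and $\beta\le1-\alpha$, we have $B_n\le\gamma bp_n/2$. Apply Lemma 3 with $\eta=1/2$. ∎

*Proof of Remark 1.* The function $\delta+Mx/\kappa$ is nonnegative by Lemma 2. Hence $\mu_n\le\omega\rho$ implies $\mathbb E_\rho\delta\ge x/\omega-Mx/\kappa$. Averaging Lemma 2 over $\rho$ gives Eq. 8 with $1-\kappa_\alpha/\kappa$ replaced by the positive number $1/\omega-(\kappa_\alpha+M)/\kappa$. The rest of the proof, including Lemmas 4 and 5, does not use that the weights are fixed.

If $\gamma k(\phi)\ge1$, the inequality required in Lemma 3 with $\eta=0$ holds for every fully supported $\mu_n$.

Finally, consider the M-step that minimizes $\mathbb E_\mu KL(q\|\pi^+)$ subject to $\mathbb E_\mu KL(\pi\|\pi^+)\le\varepsilon'$, where $0<\varepsilon'<\infty$. By Lagrangian duality, its solution is a fully supported mixture as in Eq. 2b, with some weight $\alpha_n\in(0,1]$. Either $\alpha_n=1$, or the constraint is tight and $\varepsilon'\le\log\frac1{1-\alpha_n}$. Thus $\alpha_n\ge1-e^{-\varepsilon'}$. The proof of Lemma 3 needs only full support and a positive lower bound on these weights. ∎
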